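# Inside the Atom: The Smallest Eigenvalues of Kernel Random Matrices in the Polynomial Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** When $n\asymp d^2$ and $n$ exceeds $d^2/2$ by a constant factor, the limiting spectrum of the kernel matrix $K_{ij}=f(\langle x_i,x_j\rangle/d)$ has an atom at the self-induced ridge $a$. We determine the spectrum inside this atom, and inside its analogue for $n\asymp d^\ell$, for anisotropic data with independent coordinates and without moment matching. Magnified by $\sqrt d$, the atom becomes a free compression of the free convolution of a Gaussian law and a semicircle law. Its lowest eigenvalues correspond one to one to the samples of extreme norm and have Poisson statistics. In particular, the least eigenvalue lies an explicit multiple of $\sqrt{\log n/d}$ below $a$ and has Gumbel fluctuations. This behavior ends at an explicit sample size $n_*\asymp d^\ell\log d$. The largest squared coordinate of the bottom eigenvector is $(1-p/n-n/n_*)_++o(1)$, where $p\sim d^\ell/\ell!$. The proofs use orthogonal polynomials, a bordered resolvent and a barrier argument.

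## 1 Introduction

Kernel interpolation can generalize in high dimensions because the nonlinear part of the kernel acts as a ridge penalty (Liang and Rakhlin, 2020). Random matrix theory makes this precise. For $n\asymp d$, an inner-product kernel matrix is close in operator norm to an affine kernel matrix plus a multiple $aI$ of the identity (El Karoui, 2010).

Pandit, Wang and Zhu (2024) proved the corresponding statement for $n\asymp d^2$ and found the limiting spectral distribution. If $d^2/(2n)\to\alpha<1$, their limit has an atom of mass $1-\alpha$ at $a$. The atom contains the least eigenvalue, which determines the norm of $(K+\lambda I)^{-1}$ and the admissible range of the ridge $\lambda$. Their approximation places this eigenvalue at $a+o(1)$. It cannot distinguish the eigenvalues in the atom, because they coincide in the approximating matrix. We therefore ask:

> *What does the spectrum look like inside the atom, and which feature of the data determines its bottom?*

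Two effects compete. The norms $\|x_i\|$ fluctuate and perturb the diagonal of $K$. The first omitted Taylor term of $f$ contributes a Wigner-like matrix. When $n\asymp d^\ell$, both effects have size $d^{-1/2}$ and both shape the atom. At the lower edge, the first gains a factor $\sqrt{\log n}$ and dominates until $n$ has order $d^\ell\log d$.

### 1.1 Main contributions

Fix $\ell\ge1$, and let $p\sim d^\ell/\ell!$ be the dimension of the polynomials of degree at most $\ell$.

- The atom consists of exactly $n-p$ eigenvalues. After magnification, they are asymptotically those of a diagonal matrix plus a Wigner-like matrix, compressed to the orthogonal complement of these polynomials (Theorem 1). Theorem 2 gives their limiting distribution.
- Each sample with a sufficiently extreme norm produces one eigenvalue, whose location is an explicit function of that norm (Theorem 3).
- There is a transition at $n_*\asymp d^\ell\log d$ (Theorem 4). Below $n_*$, the edge is Poisson and each bottom eigenvector puts mass $1-p/n-n/n_*$ on one sample. Above $n_*$, the edge is that of a semicircle and no sample carries a positive share of the mass.

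### 1.2 Related work

**Kernel random matrices.** Ghorbani et al. (2021) and Misiakiewicz (2022) studied polynomial regimes for spherical data, the latter also for the hypercube. For anisotropic Gaussian data, Kaushik, Romberg and Muthukumar (2025) improved the approximation rate of Pandit, Wang and Zhu and treated higher regimes. These results replace the high-degree part of $K$ by a multiple of the identity, so the structure studied here lies in their error terms.

**Kernels with zero diagonal.** For the scaling $f(\langle x_i,x_j\rangle/\sqrt d)$, semicircular components were found by Cheng and Singer (2013), Lu and Yau (2022) and Dubova et al. (2023). Fan and Montanari (2019) and Kogan, Nandy and Huang (2024) located the spectral edges. The diagonal that drives our edge results is absent from those models.

**Eigenvalues created by extreme sites.** The free convolution of a Gaussian and a semicircle occurs for random Laplacians (Bryc, Dembo and Jiang, 2006), whose largest eigenvalue has Gumbel fluctuations (Campbell et al., 2022). Lee and Schnelli (2016) related extreme eigenvalues of deformed Wigner matrices to extreme diagonal entries and proved partial localization. Alt, Ducatez and Knowles (2021) found an edge transition for Erdős–Rényi graphs at logarithmic degree. We borrow from this literature the idea of separating the extreme sites from the rest.

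### 1.3 Technical novelties

| Paper | Regime | Data | Eigenvalues in the atom |
|---|---|---|---|
| El Karoui (2010) | $n\asymp d$ | general covariance | $a+o(1)$ |
| Misiakiewicz (2022) | $n\asymp d^\ell$ | sphere, hypercube | $a+o(1)$ |
| Pandit, Wang and Zhu (2024) | $n\asymp d^2$ | eight Gaussian moments | $a+O(d^{-1/12})$ |
| This paper | $n\asymp d^\ell$, up to logarithms | independent coordinates | limit law, edge, eigenvectors |

The diagonal, the Wigner-like matrix and the subspace of compression are all functions of the same samples, so their freeness has to be proved. We encode the compression by a bordered matrix, in which each sample occupies one row and one column. One concentration estimate then yields both the bulk law and the edge locations.

We also need the sharp norm of the Wigner-like part, since a loss of $\sqrt{\log n}$ would hide the edge entirely. Kogan, Nandy and Huang (2024) found this norm for isotropic data with $n\asymp d^\ell$. To cover anisotropic data and the transition window, we adapt the barrier method of Batson, Spielman and Srivastava (2012) and Srivastava and Vershynin (2013), with regularity shifts as in Chafaï and Tikhomirov (2018).

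### 1.4 Preliminaries

**Notation.** Eigenvalues $\lambda_j(\cdot)$ are listed in increasing order, and $\operatorname{off}(A)$ is $A$ with its diagonal set to zero. Constants $c,C>0$ do not depend on $d$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(d^{-q})$ for every $q$.

We write $X\prec Y$, or $X=O_\prec(Y)$, if $|X|\le d^\varepsilon Y$ w.o.p. for every $\varepsilon>0$. These bounds are uniform in all indices, so they survive union bounds of polynomial size. For polynomially bounded moments and $Y$ a power of $d$, they are equivalent to $L^q$ bounds and pass to conditional expectations.

**Random matrix theory.** The Stieltjes transform of $\mu$ is $m_\mu(w)=\int(x-w)^{-1}d\mu(x)$. The $R$-transform is defined by
$$w=R_\mu(-m_\mu(w))-1/m_\mu(w)$$
for large $w$ in a cone about the positive imaginary axis. It determines $\mu$ and is additive under free convolution $\boxplus$ (Bercovici and Voiculescu, 1993). The semicircle law $\mathrm{SC}(\sigma^2)$ has $R(u)=\sigma^2u$. The *free compression* of $\mu$ by a projection of trace $t$ is the law with $R$-transform $R_\mu(tu)$ (Nica and Speicher, 2006).

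### 1.5 Organization of the paper

Section 2 states the results and Section 3 concludes. Appendix A contains the auxiliary estimates. Theorems 1 and 2 are proved in Appendices B and C, and Theorems 3 and 4 in Appendix D.

## 2 Main results

### 2.1 Reduction to a compressed matrix

Fix $\ell\ge1$, put $k=\ell+1$, and let $K_{ij}=f(\langle x_i,x_j\rangle/d)$ for $i,j\in[n]$. All limits are taken as $d\to\infty$.

**Assumption 1.** For some $c_0,C_0>0$, we have $(1+c_0)d^\ell/\ell!\le n\le d^\ell(\log d)^{C_0}$.

**Assumption 2.** We have $x_i=\Sigma^{1/2}z_i$, where the entries of $z_1,\dots,z_n\in\mathbb R^d$ are independent copies of a fixed variable $\zeta$ with mean $0$, variance $1$ and all moments finite. The matrix $\Sigma$ is diagonal with $cI\preceq\Sigma\preceq CI$. Both $\tau=\operatorname{Tr}\Sigma/d$ and $\tau_2=\operatorname{Tr}\Sigma^2/d$ converge.

**Assumption 3.** The function $f$ is $C^{2\ell+2}$ near $0$ and $C^2$ near $\lim\tau$, and $f^{(j)}(0)>0$ for $0\le j\le\ell$.

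For Gaussian data, taking $\Sigma$ diagonal loses no generality. Let $p=d^\ell/\ell!+O(d^{\ell-1})$ be the dimension of the polynomials of degree at most $\ell$ in $L^2$ of the data law. Define
$$g(t)=f(t)-\sum_{j=0}^{\ell}\frac{f^{(j)}(0)}{j!}t^j,\qquad a=g(\tau),$$
$$\alpha=\frac pn,\qquad \beta^2=g'(\tau)^2(\mathbb E\zeta^4-1)\tau_2,\qquad \sigma^2=\frac{f^{(k)}(0)^2\tau_2^k}{k!}\,\frac{n}{d^\ell}.$$
Note that $\alpha\le1-c$ and $\alpha\sigma^2=O(1)$. We study the magnified matrix
$$\mathcal K=\sqrt d\,(K-aI),$$
with eigenvalues $\nu_1\le\dots\le\nu_n$ and orthonormal eigenvectors $u_1,\dots,u_n$.

Let $H=\operatorname{diag}(D_i)+W$, where $W_{ii}=0$ and, for $i\ne j$,
$$D_i=g'(\tau)\frac{\|x_i\|^2-\operatorname{Tr}\Sigma}{\sqrt d},\qquad W_{ij}=\frac{f^{(k)}(0)}{d^{\,k-1/2}}\sum_{b_1<\dots<b_k}\prod_{r=1}^kx_i(b_r)x_j(b_r).$$
Let the columns of $U$ be an orthonormal basis of the vectors orthogonal to $(F(x_i))_{i\in[n]}$ for all polynomials $F$ of degree at most $\ell$.

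**Theorem 1 (Reduction).** *Under Assumptions 1–3, for each $\varepsilon>0$, w.o.p. $U$ has $n-p$ columns and*
$$\max_{j\le n-p}|\nu_j-\lambda_j(U^\top HU)|\le d^{-1/2+\varepsilon},\qquad \nu_{n-p+1}\ge d^{1/2-\varepsilon}.$$

We will see that $\|H\|\prec1$. Hence a gap separates the lowest $n-p$ eigenvalues from the others.

### 2.2 The limiting eigenvalue distribution inside the atom

**Theorem 2 (Law of the atom).** *Let Assumptions 1–3 hold.*

*(i) Suppose $\alpha\to\alpha_\infty\in(0,1)$, so that $\beta,\sigma$ have limits $\beta_\infty,\sigma_\infty$. Then $\frac1{n-p}\sum_{j\le n-p}\delta_{\nu_j}$ converges weakly in probability to the free compression of $N(0,\beta_\infty^2)\boxplus\mathrm{SC}(\sigma_\infty^2)$ by a projection of trace $1-\alpha_\infty$. That is, the limit $\mu$ satisfies*
$$R_\mu(u)=R_{N(0,\beta_\infty^2)}\big((1-\alpha_\infty)u\big)+(1-\alpha_\infty)\sigma_\infty^2u.$$

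*(ii) If $\sigma\to\infty$, the empirical distribution of $(\nu_j/\sigma)_{j\le n-p}$ converges weakly in probability to $\mathrm{SC}(1)$.*

The bulk law of Pandit, Wang and Zhu depends on the whole spectrum of $\Sigma$. The law of the atom depends on $\Sigma$ only through $\tau$ and $\tau_2$, but it detects the fourth moment of $\zeta$. For example, it is a semicircle for hypercube data.

### 2.3 The smallest eigenvalues and their eigenvectors

**Assumption 4.** We have $\mathbb E\zeta^4>1$ and $g'(\lim\tau)\ne0$.

Let $r_1\ge r_2\ge\cdots$ be the numbers $-D_i$ in decreasing order, with $r_j=-D_{\pi(j)}$. If $g'(\tau)>0$, as for $f(t)=e^t$, then $x_{\pi(j)}$ is the $j$-th shortest sample. Set
$$\theta=\beta\sqrt{2\log n},\qquad\rho=\sigma+\theta,\qquad\psi(x)=(1-\alpha)x+\frac{\sigma^2+\alpha\beta^2}{x}+\frac{\sigma^2\beta^2}{x^3}.$$

**Theorem 3 (One eigenvalue per extreme sample).** *Under Assumptions 1–4, for each $\varepsilon\in(0,1)$ there is $C$ such that, with probability $1-o(1)$,*
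$$|\nu_j+\psi(r_j)|\le C(\log n)^{-3/2}\quad\text{for all }j\text{ with }r_j\ge\sigma+\varepsilon\rho.$$

When $n\asymp d^\ell$, this locates the lowest $n^{1-\varepsilon^2+o(1)}$ eigenvalues. Since $r_1\sim\theta$, such samples cease to exist when $\sigma$ reaches $\theta$. This happens at
$$n_*=\frac{2\ell\,k!\,\beta^2}{f^{(k)}(0)^2\,\tau_2^k}\;d^\ell\log d,$$
where $n_*=\infty$ if $f^{(k)}(0)=0$.

**Theorem 4 (Localization transition).** *Let Assumptions 1–4 hold, with $\alpha\to\alpha_\infty\in[0,1)$ and $n/n_*\to\kappa\in[0,\infty]$. At most one of $\alpha_\infty,\kappa$ is nonzero. Fix $j\ge1$.*

*(i) If $\kappa<1$, then, in probability,*
$$\frac{\nu_j}{\theta}\to-(1-\alpha_\infty+\kappa),\qquad u_j(\pi(j))^2\to1-\alpha_\infty-\kappa,\qquad\max_{i\ne\pi(j)}|u_j(i)|\to0.$$
*Moreover, with $\theta'=\theta-\beta^2\log(4\pi\log n)/(2\theta)$, the variables*
$$\frac{\theta}{\beta^2(1-\alpha_\infty-\kappa)}\big(-\nu_l-\psi(\theta')\big),\qquad l=1,\dots,j,$$
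*converge jointly in law to the $j$ largest points of a Poisson process with intensity $e^{-t}dt$. For $l=1$, the limit is the Gumbel law.*

*(ii) If $\kappa\ge1$, then $\nu_j/\sigma\to-2$ and $\|u_j\|_\infty\to0$ in probability.*

**Remark (The quadratic regime).** Take standard Gaussian data, $f(t)=e^t$ and $d^2/(2n)\to\alpha_\infty\in(0,1)$. Then
$$\lambda_1(K)=e-\tfrac52-\big(1-\alpha_\infty+o_{\mathbb P}(1)\big)(e-2)\sqrt{8\log d/d},$$
and the bottom eigenvector has asymptotic mass $1-\alpha_\infty$ on the shortest sample. The transition occurs at $n_*=48(e-2)^2d^2\log d$.

**Remark (Negative ridge).** The matrix $K+\lambda I$ is positive definite exactly when $\lambda>-a-\nu_1/\sqrt d$. Theorem 4 gives the leading correction to the asymptotic condition $\lambda+a>0$. Below $n_*$, the fluctuations of this threshold are set by the norm of a single sample.

## 3 Conclusion

The self-induced ridge is a cluster of eigenvalues of width $d^{-1/2}$ with an explicit limit law. Individual samples determine its lower edge up to $n_*\asymp d^\ell\log d$, and a semicircle determines it afterwards.

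Above $n_*$, we have identified the edge only to first order, and we have shown only that no eigenvector coordinate is macroscopic. Edge fluctuations and complete delocalization in that phase remain open. So does the case of non-Gaussian data with a non-diagonal covariance.

## Appendix A. Additional definitions and lemmas

### A.1 Additional definitions

Let $h_0=1,\ h_1(\zeta)=\zeta,\ h_2,\dots$ be the orthonormal polynomials of $\zeta$. The list is finite if $\zeta$ has finite support. For multi-indices $\gamma$ with entries in this range, put $h_\gamma(z)=\prod_bh_{\gamma_b}(z(b))$. The vector $h(z)=(h_\gamma(z))_{|\gamma|\le2\ell+1}$ satisfies $\mathbb Ehh^\top=I$, and each entry is $O_\prec(1)$.

Call $\gamma$ *multilinear* if all $\gamma_b\le1$. In that case $h_\gamma(z)=z^\gamma$. There are $O(d^r)$ multi-indices of degree $r$, of which $O(d^{r-1})$ are not multilinear. Write $\Sigma^\gamma=\prod_b\Sigma_{bb}^{\gamma_b}$.

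Let $\mathbf h$ have rows $h(z_i)^\top$, and let $\Phi\in\mathbb R^{n\times p}$ have rows $\phi_i^\top=n^{-1/2}(h_\gamma(z_i))_{|\gamma|\le\ell}$. Then $P=UU^\top$ projects onto $\ker\Phi^\top$. Also
$$W=\operatorname{off}(\mathbf hT\mathbf h^\top),$$
where $T$ is diagonal, with $T_\gamma=f^{(k)}(0)d^{1/2-k}\Sigma^\gamma$ for multilinear $\gamma$ of degree $k$ and $T_\gamma=0$ otherwise. Thus $\|T\|\le Cd^{1/2-k}$ and $\operatorname{rank}T\le d^k$. A subscript $J\subset[n]$ denotes restriction to the samples in $J$.

We use $n\prec d^\ell$ and $\sigma\prec1$ throughout. We also use the Schur test: $\|A\|^2$ is at most the largest absolute row sum times the largest absolute column sum.

### A.2 Auxiliary lemmas

**Lemma 5 (Known inequalities).**

(a) *(Hypercontractivity; see Mossel, O'Donnell and Oleszkiewicz, 2010.) A vector-valued polynomial $F(z_1)$ satisfies $\|F\|_{L^q}\le C\|F\|_{L^2}$, where $C$ depends only on $q$, the degree and the law of $\zeta$.*

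(b) *(Chen, Gittens and Tropp, 2012, Theorem A.1.) Independent positive semidefinite $N\times N$ matrices $A_i$, with $N\ge3$, satisfy*
$$\Big(\mathbb E\big\|\textstyle\sum A_i\big\|^q\Big)^{1/q}\le2\big\|\sum\mathbb EA_i\big\|+C_q\log N\,\big(\mathbb E\max_i\|A_i\|^q\big)^{1/q}.$$

(c) *(Tropp, 2012.) If also $\|A_i\|\le R$ and $\sum\mathbb EA_i\succeq MI$, then $\mathbb P(\lambda_1(\sum A_i)\le M/2)\le Ne^{-M/(8R)}$.*

(d) *(Rubin and Sethuraman, 1965; Amosova, 1972.) Let $Z_d$ be the standardized sum of $d$ independent centered variables, with variances bounded below and each moment bounded above. Then $\mathbb P(Z_d>t)\sim\mathbb P(N(0,1)>t)$ uniformly for $0\le t\le C\sqrt{\log d}$.*

**Lemma 6.** *Let $z_1,\dots,z_N$, with $N\le n$, be independent. Suppose each has the law in Assumption 2, possibly conditioned on an event of probability at least $1/n$. For a deterministic matrix $A$ of polynomial size, square in the last bound,*
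$$\|\mathbf hA\|_F\prec\sqrt N\|A\|_F,\qquad\|\mathbf hA\|\prec\sqrt N\|A\|+\|A\|_F,$$
$$\|\operatorname{off}(\mathbf hA\mathbf h^\top)\|\prec N\|A\|+\sqrt N\|A\|_F.$$

*Proof.* We prove the bounds in every $L^q$, up to a factor $d^\varepsilon$. Conditioning increases an $L^{q'}$ norm by at most $n^{1/q'}$. Taking $q'$ large in Lemma 5(a) gives
$$\|A^\top h(z_i)\|_{L^q}\le Cd^\varepsilon\|A\|_F,\qquad \mathbb Eh(z_i)h(z_i)^\top\preceq Cd^\varepsilon I.$$
The first bound follows, and Lemma 5(b) gives the second.

For a uniformly random subset $J\subset[N]$, the matrix $\operatorname{off}(\mathbf hA\mathbf h^\top)$ is four times the average of the blocks $\mathbf h_JA\mathbf h_{J^c}^\top$, padded with zeros. Condition on the samples in $J^c$ and apply the second bound to $A\mathbf h_{J^c}^\top$. Then apply the first two bounds to the samples in $J^c$. Minkowski's inequality over $J$ completes the proof. ∎

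In particular, $\|\Phi\|+\|W\|+\|H\|\prec1$.

Put $w_i=(W_{ji})_{j\ne i}$ and $y_i=(w_i,\phi_i)$. Let $\mathbb E_i$ denote expectation over $z_i$.

**Lemma 7.** *We have*
$$\|\mathbb E_iw_iw_i^\top-\sigma^2I/n\|\prec d^{-1/2}/n.\tag{1}$$
*Let $\Omega=n^{-1}\operatorname{diag}(\sigma^2I_{n-1},I_p)$. For every complex matrix $B$ depending only on $(z_j)_{j\ne i}$,*
$$y_i^\top By_i=\operatorname{Tr}(B\Omega)+O_\prec(d^{-1/2}\|B\|).\tag{2}$$

*Proof.* The matrix $\mathbb E_iw_iw_i^\top$ is a principal submatrix of $\mathbf hT^2\mathbf h^\top$. By Lemma 6, its off-diagonal part has norm
$$O_\prec\big(d^{1-2k}(n+\sqrt n\,d^{k/2})\big)=O_\prec(d^{-\ell-1/2}).$$
A diagonal entry $\sum_\gamma T_\gamma^2z_j^{2\gamma}$ has mean $\operatorname{Tr}T^2=(1+O(1/d))\sigma^2/n$. Only the $O(d^{2k-1})$ pairs of indices with intersecting supports contribute to its variance, which is therefore $O(d^{-2\ell-1})$. Lemma 5(a) gives (1).

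Orthogonality gives $\mathbb E_iw_i\phi_i^\top=0$ and $\mathbb E_i\phi_i\phi_i^\top=I/n$. So the conditional mean of $y_i^\top By_i$ satisfies (2). This quadratic form is a polynomial of bounded degree in $z_i$. By Lemma 5(a), it remains to show that its conditional variance is $O_\prec(\|B\|^2/d)$.

Let the $b$-th column of $M$ be the change in $y_i$ when $z_i(b)$ is resampled. The Efron–Stein inequality bounds the conditional variance by
$$C\|B\|^2\,\mathbb E\big[\|M\|^2\|y_i\|^2+d\|M\|^4\ \big|\ (z_j)_{j\ne i}\big].$$
Since $\|y_i\|\prec1$, it suffices to prove $\|M\|^2\prec1/d$.

Let $\Delta_r$ be the analogous matrix of changes in $(h_\gamma(z_i))_{|\gamma|=r}$. It has at most $r$ nonzero entries per row and $O(d^{r-1})$ per column. The Schur test gives $\|\Delta_r\|^2\prec d^{r-1}$. Hence the $\phi$-block of $M$ has squared norm $O_\prec(d^{\ell-1}/n)$. The $w$-block is $\mathbf h_{[n]\setminus i}T\Delta_k$, and $T\Delta_k$ has $d$ columns. By Lemma 6, applied conditionally on $\Delta_k$, its squared norm is
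$$O_\prec\big((n+d)\|T\Delta_k\|^2\big)=O_\prec(nd^{-k})=O_\prec(1/d).\qquad∎$$

**Lemma 8.** *Let $\mathcal A\subset\mathbb R^d$ satisfy $\mathbb P(z_1\in\mathcal A)\le d^{-c}$. Form $J$ from $[n]$ by deleting all $i$ with $z_i\in\mathcal A$ and at most two prescribed indices. Then $\|(\Phi_J^\top\Phi_J)^{-1}\|\prec1$.*

*Proof.* Put $n_1=\lceil(n+p)/2\rceil$, $R=(\sum_{i\le n_1}\phi_i\phi_i^\top+d^{-1/4}I)^{-1}$ and $s=\operatorname{Tr}R/n$. Let $R^{(i)}$ omit the $i$-th term, and put $s_i=\phi_i^\top R^{(i)}\phi_i$. By (2) and a rank-one comparison, $s_i=s+O_\prec(d^{-1/4})$. The Sherman–Morrison formula gives
$$p\ge\sum_{i\le n_1}\phi_i^\top R\phi_i=\sum_{i\le n_1}\frac{s_i}{1+s_i}.$$
Since $p/n_1\le1-c$, we obtain $s\le C$ w.o.p.

Fix a small $\varepsilon>0$. It follows that $\sum_{i\le n_1}\phi_i\phi_i^\top$ has at most $Cnd^{-\varepsilon}$ eigenvalues below $d^{-\varepsilon}$. This remains true when the sum is restricted to $J$, because w.o.p. at most $nd^{-\varepsilon}$ terms are deleted. Let $V$ be the corresponding eigenspace of the restricted sum, and let $P_V$ project onto it.

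Condition on the first $n_1$ samples. Keep an index $i>n_1$ if $i\in J$ and $\|P_V\phi_i\|^2\le d^{-\varepsilon/2}$. Apart from the prescribed indices, each is kept with probability $1-o(1)$. By Cauchy–Schwarz and Lemma 5(a),
$$\mathbb E\big[\mathbf 1_{i\text{ kept}}\langle\phi_i,v\rangle^2\big]\ge\|v\|^2/(2n).$$
Since $n-n_1\ge cn$, Lemma 5(c) shows that w.o.p. $\|\Phi_Jv\|\ge c\|v\|$ for all $v\in V$.

Now write any vector as $v=v_1+v_2$, with $v_1\perp V$ and $v_2\in V$. Then
$$\|\Phi_Jv\|\ge d^{-\varepsilon/2}\|v_1\|,\qquad\|\Phi_Jv\|\ge c\|v_2\|-d^\varepsilon\|v_1\|.$$
Together these give $\|v\|\le Cd^{3\varepsilon/2}\|\Phi_Jv\|$. ∎

**Lemma 9.** *For each $\varepsilon>0$, w.o.p. $\|W\|\le(2+\varepsilon)\sigma$.*

*Proof.* If $f^{(k)}(0)=0$, then $W=0$. Otherwise $\sigma\ge c$. Fix a sign. Let $V_r$ be the leading $r\times r$ block of $\pm W/\sigma$, and let $v_r\in\mathbb R^r$ be the column that extends it to $V_{r+1}$.

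Take $\varepsilon<1$, $L=d^{1/6}$ and $t_0=1+2\varepsilon$. Given $t_r$, let $t_r'$ be the least $t\ge t_r$ such that
$$tI-V_r\text{ is positive definite and }\operatorname{Tr}(t-V_r)^{-2}\le Ln.$$
Set $t_{r+1}=t_r'+1/n$ and $R_r=(t_{r+1}-V_r)^{-1}$. Then $R_r$ depends only on $z_1,\dots,z_r$, and $\operatorname{Tr}R_r^2\le Ln$.

Split the spectrum of $R_r$ at $d^{1/3}$, and apply (2) to the lower part. The upper part has trace at most $nd^{-1/6}$, so (1) and Lemma 5(a) bound its contribution. We get
$$v_r^\top R_rv_r\le\operatorname{Tr}R_r/n+O_\prec(d^{-1/6}).\tag{3}$$
Put $\xi_r=v_r^\top R_r^2v_r-\operatorname{Tr}R_r^2/n$. By (1) and Lemma 5(a), $\xi_r\prec L$, and its mean given $z_1,\dots,z_r$ is $O_\prec(Ld^{-1/2})$. Burkholder's inequality gives
$$\max_r\Big|\sum_{j<r}\xi_j\Big|\prec L\sqrt n+Lnd^{-1/2}\le Cnd^{-1/3}.\tag{4}$$

Work on the event where the error in (3) is at most $\varepsilon$ and the left side of (4) is at most $\varepsilon n$. We show by induction that $t_rI-V_r$ is positive definite and
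$$\varphi_r:=\operatorname{Tr}(t_r-V_r)^{-1}\le r+\sum_{j<r}\xi_j-Ln\sum_{j<r}(t_j'-t_j).\tag{5}$$
The case $r=0$ is trivial. Assume the claim for $r$. Integrating $\operatorname{Tr}(t-V_r)^{-2}$ over $[t_r,t_{r+1}]$ gives
$$\operatorname{Tr}R_r\le\varphi_r-Ln(t_r'-t_r)-\operatorname{Tr}R_r^2/n.$$
By (3), the Schur complement satisfies
$$t_{r+1}-v_r^\top R_rv_r\ge(1+2\varepsilon+r/n)-(r/n+2\varepsilon)=1.$$
So $t_{r+1}I-V_{r+1}$ is positive definite, and
$$\varphi_{r+1}=\operatorname{Tr}R_r+\frac{1+v_r^\top R_r^2v_r}{t_{r+1}-v_r^\top R_rv_r}\le\varphi_r+1+\xi_r-Ln(t_r'-t_r).$$
This proves (5). Since $\varphi_n\ge0$, the shifts $t_j'-t_j$ sum to at most $2/L$. Hence $\lambda_n(V_n)<t_n\le2+2\varepsilon+2/L$. ∎

## Appendix B. Proof of Theorem 1

We prove a stronger statement for later use. Simultaneously for all symmetric $A$ with $\|A\|\le\rho$,
$$\max_{j\le n-p}\big|\lambda_j(\mathcal K+A)-\lambda_j(U^\top(H+A)U)\big|\prec d^{-1/2},\tag{6}$$
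and $\lambda_{n-p+1}(\mathcal K+A)\ge d^{1/2-\varepsilon}$ w.o.p. Lemma 8 already shows that $\Phi$ has rank $p$.

### B.1 Orthogonal expansion of the kernel

Let $F$ be the Taylor polynomial of $f$ of degree $2\ell+1$. For $i\ne j$, we have $\langle x_i,x_j\rangle/d\prec d^{-1/2}$. Replacing $f$ by $F$ off the diagonal therefore costs $O_\prec(nd^{-\ell-1})=O_\prec(1/d)$ in Frobenius norm. Moreover,
$$F(\langle x_i,x_j\rangle/d)=\sum_{|\gamma|\le2\ell+1}c_\gamma d^{-|\gamma|}z_i^\gamma z_j^\gamma,\qquad c_\gamma=f^{(|\gamma|)}(0)\Sigma^\gamma/\gamma!.$$

As in Liang, Rakhlin and Zhai (2020), we pass to orthogonal polynomials. With $\chi_\eta=d^{-|\eta|/2}h_\eta$,
$$d^{-|\gamma|/2}z^\gamma=\sum_\eta L_{\gamma\eta}\chi_\eta(z),\qquad L_{\gamma\eta}=d^{-(|\gamma|-|\eta|)/2}\,\mathbb E[z^\gamma h_\eta(z)].$$
The expectation is bounded. It vanishes unless $\eta\le\gamma$ and $\gamma_b\ne1$ wherever $\eta_b=0$. Consider a block of $L$ with fixed degrees and $|\gamma|-|\eta|=r\ge1$. It has $O(1)$ nonzero entries per row and $O(d^{\lfloor r/2\rfloor})$ per column. By the Schur test, its norm is $O(d^{-r/2+\lfloor r/2\rfloor/2})=O(d^{-1/2})$. Consequently
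$$F(\langle x_i,x_j\rangle/d)=\chi(z_i)^\top Q\chi(z_j),\qquad Q=Q^\circ+\mathcal E,\qquad\|\mathcal E\|\le Cd^{-1/2},$$
where $Q^\circ=\operatorname{diag}(c_\eta L_{\eta\eta}^2)$. Here $L_{\eta\eta}^2\asymp1$, and $L_{\eta\eta}=1$ for multilinear $\eta$.

Use the subscript $0$ for degrees at most $\ell$ and the subscript $1$ for higher degrees. Let $(X_0,X_1)$ have rows $\chi(z_i)^\top$.

### B.2 The high-degree block

Write $X_1Q_{11}X_1^\top=\mathbf h(d^{-1/2}T+T')\mathbf h^\top$. Then $\|T'\|\le Cd^{-k}$. We also have $\|T'\|_F\le Cd^{-(k+1)/2}$, because $T'$ has the following three parts.

- The non-multilinear part of $Q^\circ$ in degree $k$ gives $O(d^{k-1})$ entries of size $O(d^{-k})$.
- The part of $Q^\circ$ in degree $r>k$ gives $O(d^r)$ entries of size $O(d^{-r})$.
- A block of $\mathcal E$ with degrees $k\le r\le r'$ gives a matrix of rank $O(d^r)$ and norm $O(d^{-(1+r+r')/2})$.

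Lemma 6 now yields $\|\operatorname{off}(X_1Q_{11}X_1^\top)-d^{-1/2}W\|\prec1/d$.

For the diagonal, let $\Pi$ remove the components of degree at most $\ell$ in $L^2$. Then
$$(X_1Q_{11}X_1^\top)_{ii}=\sum_{|\gamma|\ge k}c_\gamma d^{-|\gamma|}(\Pi z^\gamma)(z_i)^2=\sum_{|\gamma|\ge k}c_\gamma d^{-|\gamma|}z_i^{2\gamma}+O_\prec(1/d),$$
because $\Pi z^\gamma=z^\gamma$ for multilinear $\gamma$ of degree at least $k$. Put $N_i=\|x_i\|^2/d=\tau+O_\prec(d^{-1/2})$. Adding the diagonal remainder $f(N_i)-F(N_i)$ to the last sum gives
$$g(N_i)=a+d^{-1/2}D_i+O_\prec(1/d).$$
We have proved that, in operator norm,
$$\mathcal K=H+\sqrt d\,Z+O_\prec(d^{-1/2}),\qquad Z=X_0Q_{00}X_0^\top+X_0Q_{01}X_1^\top+X_1Q_{10}X_0^\top.\tag{7}$$

### B.3 Putting the bounds together

Since $U^\top X_0=0$, we have $U^\top ZU=0$. The min–max principle gives the upper bound on $\lambda_j(\mathcal K+A)$ in (6).

For the lower bound, Assumption 3 gives $Q_{00}\succeq2cI$. Also $\|Q_{01}\|\le Cd^{-1/2}$, and $\|X_1\|\prec1$ by Lemma 6. Completing the square,
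$$Z\succeq cX_0X_0^\top-c^{-1}X_1Q_{10}Q_{01}X_1^\top\succeq c'\Phi\Phi^\top-O_\prec(1/d)I.$$
Put $H'=H+A$. By Lemma 8, w.o.p.
$$\mathcal K+A\succeq H'+d^{1/2-\varepsilon}(I-P)-d^{\varepsilon-1/2}I.$$
Since $\|H'\|\le d^\varepsilon$ w.o.p., completing the square again gives
$$H'\succeq PH'P-d^{4\varepsilon-1/2}P-(d^{1/2-2\varepsilon}+d^\varepsilon)(I-P).$$
Therefore, for small $\varepsilon$,
$$\mathcal K+A\succeq PH'P+\tfrac12d^{1/2-\varepsilon}(I-P)-2d^{4\varepsilon-1/2}I.$$
Comparing eigenvalues proves (6) and the gap. ∎

## Appendix C. Proof of Theorem 2

### C.1 The bordered resolvent

For $J\subset[n]$ and a spectral parameter $E$, define
$$\mathcal G_J=\begin{pmatrix}H_J-E&\Phi_J\\ \Phi_J^\top&0\end{pmatrix}^{-1}.$$
Let $U_J$ be an orthonormal basis of $\ker\Phi_J^\top$. The upper-left block of $\mathcal G_J$ is
$$G=U_J(U_J^\top H_JU_J-E)^{-1}U_J^\top.$$
Let $m$ and $q$ be the traces of the upper-left and lower-right blocks, each divided by $n$. Put
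$$\omega=E+\sigma^2m+q.$$
When $y_i$ multiplies $\mathcal G_{J\setminus i}$, we restrict it to the matching coordinates.

**Lemma 10.** *Let $J=[n]$, or let $J=\{j\ne i_0:z_j\notin\mathcal A\}$ with $i_0$ fixed and $\mathcal A$ as in Lemma 8. Let $E$ be deterministic with $|E|\prec1$. Suppose that $\operatorname{Im}E\ge1$, or that $E$ is real and $H_J-E\succeq I$ w.o.p. Then $\|\mathcal G_J\|\prec1$ and*
$$y_i^\top\mathcal G_{J\setminus i}y_i=\omega-E+O_\prec(d^{-1/2})\qquad(i\in[n]),\tag{8}$$
$$G_{ii}(D_i-\omega)=1+O_\prec(d^{-1/2})\qquad(i\in J),\tag{9}$$
$$mq=-\alpha+O_\prec(d^{-1/2}).\tag{10}$$

*Proof.* Put $\Psi=\Phi_J(\Phi_J^\top\Phi_J)^{-1}$. The bordered system with right side $(b_1,b_2)$ has the solution
$$v_1=\Psi b_2+G\big(b_1-(H_J-E)\Psi b_2\big),\qquad v_2=\Psi^\top\big(b_1-(H_J-E)v_1\big).$$
Here $\|G\|\le1$ w.o.p., and $\|\Psi\|\prec1$ by Lemma 8. Thus $\|\mathcal G_J\|\prec1$, and likewise $\|\mathcal G_{J\setminus i}\|\prec1$. After padding with zeros, these two matrices differ by rank at most one. Their normalized block traces therefore differ by $O_\prec(1/n)$.

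The set $J\setminus i$ and the matrix $\mathcal G_{J\setminus i}$ depend only on $(z_j)_{j\ne i}$. So (2) gives (8). The Schur formula $G_{ii}^{-1}=D_i-E-y_i^\top\mathcal G_{J\setminus i}y_i$ then gives (9).

The lower-right block of the identity defining $\mathcal G_J$ reads $\Phi_J^\top(\mathcal G_J)_{12}=I_p$. Off the diagonal, row $i$ of $\mathcal G_J$ equals $-G_{ii}y_i^\top\mathcal G_{J\setminus i}$. Taking the trace and using (2),
$$p=-\sum_{i\in J}G_{ii}\,y_i^\top\mathcal G_{J\setminus i}\operatorname{diag}(0,I_p)\,y_i=-nmq+O_\prec(nd^{-1/2}).$$
This is (10). ∎

We also have the exact identities
$$\operatorname{Im}\mathcal G_J=(\operatorname{Im}E)\,\mathcal G_J\operatorname{diag}(I,0)\,\mathcal G_J^*,\qquad\partial_E\mathcal G_J=\mathcal G_J\operatorname{diag}(I,0)\,\mathcal G_J.$$
Hence $\operatorname{Im}\omega\ge\operatorname{Im}E$ in the upper half-plane, and $\omega$ is increasing for real $E<\lambda_1(H_J)$.

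### C.2 Limiting spectral distributions

By Theorem 1, it suffices to study $U^\top HU$. Put $v=1$ in case (i) and $v=\sigma$ in case (ii). Denote the limit of $(\alpha,\beta/v,\sigma/v)$ by $(\bar\alpha,\bar\beta,\bar\sigma)$, and put $t=1-\bar\alpha$. In case (ii), this limit is $(0,0,1)$.

By the central limit theorem and the law of large numbers, the empirical distribution of $D_i/v$ converges to $N(0,\bar\beta^2)$. Lemma 9 gives $\operatorname{Tr}H^2\le Cnv^2$ w.o.p., so the spectral distributions of $U^\top HU/v$ are tight.

Apply Lemma 10 with $J=[n]$ and $E=vw$, for $w$ in a countable dense subset of $\{\operatorname{Im}w\ge1\}$. By Borel–Cantelli we may argue almost surely. Along a subsequence with limit $\mu$, we have $vm\to tm_\mu(w)\ne0$. Equation (10) and the average of (9) give
$$tm_\mu(w)=m_{N(0,\bar\beta^2)}(\bar\omega),\qquad\bar\omega=w+\bar\sigma^2tm_\mu(w)-\frac{\bar\alpha}{tm_\mu(w)}.$$
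By continuity this holds whenever $\operatorname{Im}w\ge1$.

As $w\to\infty$ in a cone, $\bar\omega/w\to1/t$. So $\bar\omega=R_{N(0,\bar\beta^2)}(-tm_\mu)-1/(tm_\mu)$ for large $w$ in that cone. Solving for $w$,
$$w=R_{N(0,\bar\beta^2)}(-tm_\mu)-\bar\sigma^2tm_\mu-1/m_\mu.$$
Thus $R_\mu(u)=R_{N(0,\bar\beta^2)}(tu)+t\bar\sigma^2u$. This identifies every subsequential limit and proves both parts. ∎

## Appendix D. The analysis of the lower edge

### D.1 Proof of Theorem 3

We allow a perturbation of one diagonal entry, which will later give the eigenvectors. For $i_0\in[n]$ and $|s|\le\rho$, put $D_i^s=D_i+s\mathbf 1_{i=i_0}$. Let $r_j^s$ be the numbers $-D_i^s$ in decreasing order, and let $\nu_j^s=\lambda_j(\mathcal K+se_{i_0}e_{i_0}^\top)$. Theorem 3 follows from the case $s=0$ of the next statement.

**Proposition 11.** *Fix $\varepsilon\in(0,1)$. With probability $1-o(1)$, simultaneously for all $i_0,s,j$,*
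$$|\nu_j^s+\psi(r_j^s)|\le C\rho^{-3}\qquad\text{if }r_j^s\ge\sigma+\varepsilon\rho,$$
$$\nu_j^s\ge-\psi(\sigma+\varepsilon\rho)-C\rho^{-3}\qquad\text{otherwise.}$$

*Proof.* **Step 1: Properties of $\psi$.** The function $\psi$ is convex on $(0,\infty)$. There are $c>0$ and $\delta\in(0,\varepsilon/4)$ such that, for large $d$,
$$c\le\psi'(x)\le1,\qquad2\sigma+3\delta\rho\le\psi(x)\le C\rho\qquad\text{on }\mathcal I=[\sigma+\varepsilon\rho/2,\,4\rho].\tag{11}$$
Indeed, since $\alpha\sigma^2=O(1)$, we may pass to a subsequence on which $\sigma$ is bounded or $\alpha\to0$. In the first case, $\psi'=1-\alpha+o(1)$ and $\psi(x)=(1-\alpha)x+o(1)$. In the second, $\psi'=1-\sigma^2/x^2+o(1)$ and $\psi(x)=2\sigma+(x-\sigma)^2/x+o(\rho)$. Both cases give (11).

**Step 2: Removing the extreme samples.** Fix $i_0$, and set
$$S=\{i_0\}\cup\{i:D_i<-\delta\theta\},\qquad J=[n]\setminus S.$$
Lemma 5(d) gives $\mathbb P(D_1<-\delta\theta)=n^{-\delta^2+o(1)}$. Hence $|S|\le nd^{-c}$ w.o.p. By Lemma 9, w.o.p. $H_J\succeq-(2\sigma+\delta\rho)I$.

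Put $E_*=-2\sigma-2\delta\rho$. For deterministic $E\in[-C\rho,E_*]$, Lemma 10 applies and $0\le G_{ii}\le1/(\delta\rho)$. Write $x=x(E)=-\omega$, so that $|x|\prec1$. By (9), $D_i+x\ge\delta\rho/2$ for every $i\in J$.

We have $D_i\prec1$, $\mathbb ED_i^3=O(d^{-1/2})$ and $\mathbb ED_i^4=O(1)$. Up to errors $O(d^{-c})$, the sums $n^{-1}\sum_{i\in J}D_i^r$ for $r=0,\dots,4$ therefore equal $1,0,\beta^2,0,O(1)$ w.o.p. In particular, $x\ge\delta\rho/3$. Insert
$$\frac1{x+D_i}=\sum_{r=0}^3\frac{(-D_i)^r}{x^{r+1}}+\frac{D_i^4}{x^4(x+D_i)}$$
into (9) and sum over $J$. This gives
$$m=\frac1x+\frac{\beta^2}{x^3}+O(x^{-4}\rho^{-1}),\qquad\frac1m=x-\frac{\beta^2}x+O(\rho^{-3}).$$
By the definition of $\omega$ and (10), w.o.p.
$$-E=x+\sigma^2m+q=\psi(x(E))+O(\rho^{-3}).\tag{12}$$
Since $\psi(x)\ge(1-\alpha)x$, we also obtain $x(E)\le C\rho$.

**Step 3: Selecting the branch.** Take $E=-\psi(x_0)$ with $x_0\in\mathcal I$. Then $E\le E_*-\delta\rho$ by (11). Monotonicity of $\omega$ gives $x(E_*)\le x(E)$, and (12) gives
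$$\psi(x(E))-\psi(x(E_*))\ge\delta\rho/2.$$
Both points lie in $(0,C\rho]$, so convexity forces $\psi'(x(E))\ge c$. Since also $\psi'(x_0)\ge c$, equation (12) implies that w.o.p.
$$x(E)=x_0+O(\rho^{-3}).\tag{13}$$

**Step 4: The Schur complement on $S$.** Consider the bordered matrix of $H^s=H+se_{i_0}e_{i_0}^\top$ on all $n$ samples. Eliminating $J$ and the border leaves the $S\times S$ matrix
$$\mathcal S_{ii'}=H^s_{ii'}-E\mathbf 1_{i=i'}-y_i^\top\mathcal G_Jy_{i'}.$$
By (8), its diagonal entries are $D_i^s+x(E)+O_\prec(d^{-1/2})$.

For the off-diagonal part, condition on $S$ and on the samples in $J$. The samples in $S$ are then independent, with laws covered by Lemma 6. For $i\in S$, we have $y_i=Yh(z_i)$, where $Y$ stacks $\mathbf h_JT$ above $n^{-1/2}$ times the coordinate projection onto degrees at most $\ell$. Lemma 6, applied before conditioning to $\mathbf hT$, gives $\|Y\|^2\prec1/n$.

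Thus $Y^\top\mathcal G_JY$ is fixed by the conditioning, has norm $O_\prec(1/n)$ and has rank at most $2n$. Applying Lemma 6 to this matrix and to $T$ yields
$$\|\operatorname{off}(\mathcal S)\|\prec\sqrt{|S|/n}.$$
Together with (13), w.o.p. and for all $s$,
$$\big\|\mathcal S-\operatorname{diag}(D_i^s+x_0)_{i\in S}\big\|\le C\rho^{-3}.\tag{14}$$

**Step 5: Counting eigenvalues.** A bordered matrix with a border of full column rank $p$ has $p$ negative eigenvalues, plus one for each eigenvalue of the compression below $E$. The bordered matrix on $J$ therefore has exactly $p$. By additivity of inertia under Schur complements, the number of eigenvalues of $U^\top H^sU$ below $E$ equals the number of negative eigenvalues of $\mathcal S$.

Every index with $-D_i^s>x_0-C\rho^{-3}$ lies in $S$. So (14) gives
$$\#\{j:r_j^s>x_0+C\rho^{-3}\}\le\#\{j:\lambda_j(U^\top H^sU)<-\psi(x_0)\}\le\#\{j:r_j^s>x_0-C\rho^{-3}\}.$$
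A union bound makes this simultaneous over $i_0$ and over a grid of mesh $\rho^{-3}$ in $\mathcal I$. By Lemma 5(d), with probability $1-o(1)$ all $r_j^s$ are at most $3\rho$. Choose grid points just beyond $\max(r_j^s,\sigma+\varepsilon\rho)\pm C\rho^{-3}$ and use (11). This proves both claims for $U^\top H^sU$, and (6) transfers them to $\nu_j^s$. ∎

### D.2 Proof of Theorem 4

Since $\log n\sim\ell\log d$, we have $\sigma^2/\theta^2\to\kappa$. Lemma 5(d) gives
$$n\,\mathbb P\big(-D_1>\theta'+t\beta^2/\theta\big)\to e^{-t}\qquad(t\in\mathbb R).$$
The $D_i$ are independent. Hence the variables $\theta(r_l-\theta')/\beta^2$, for $l\le j+1$, converge jointly to the largest points of a Poisson process with intensity $e^{-t}dt$.

**Case (i).** For small $\varepsilon$, we have $r_{j+1}\ge\sigma+2\varepsilon\rho$ with probability $1-o(1)$. Uniformly for $x=\theta+O(1)$,
$$\psi(x)/\theta\to1-\alpha_\infty+\kappa,\qquad\psi'(x)\to M:=1-\alpha_\infty-\kappa>0.$$
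The error $\rho^{-3}$ in Proposition 11 is $o(1/\theta)$. Both assertions about eigenvalues follow.

With probability $1-o(1)$, the gaps between $r_1,\dots,r_{j+1}$ exceed $2\rho^{-2}$. So for $s=\pm\rho^{-2}$ and any $i_0$, the perturbation does not change the first $j$ indices in the ordering. Let $\iota=1$ if $i_0\in\{\pi(1),\dots,\pi(j)\}$, and let $\iota=0$ otherwise. Proposition 11 gives, uniformly in $i_0$,
$$\sum_{l\le j}(\nu_l^s-\nu_l)=sM\iota+o_{\mathbb P}(\rho^{-2}).$$
Ky Fan's variational principle, tested on $u_1,\dots,u_j$, gives
$$\sum_{l\le j}(\nu_l^s-\nu_l)\le s\sum_{l\le j}u_l(i_0)^2.$$
Using both signs of $s$, we obtain $\sum_{l\le j}u_l(i_0)^2=M\iota+o_{\mathbb P}(1)$ uniformly in $i_0$. Subtracting the same identity for $j-1$ proves the assertions about $u_j$.

**Case (ii).** Now $\sigma\to\infty$, $\alpha\to0$, $\rho\le(2+o(1))\sigma$ and $r_1\le\sigma+o_{\mathbb P}(\rho)$. For $s\in\{0,-\varepsilon\rho/2\}$ and every $i_0$, Proposition 11 gives, with probability $1-o(1)$,
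$$\nu_1^s\ge-\psi(\sigma+\varepsilon\rho)-C\rho^{-3}\ge-2\sigma-3\varepsilon^2\rho.$$
Theorem 2(ii) gives $\nu_j\le-2\sigma+o_{\mathbb P}(\sigma)$. Taking $s=0$ and then letting $\varepsilon\to0$ proves $\nu_j/\sigma\to-2$.

Finally, take $s=-\varepsilon\rho/2$ and test the perturbed matrix on $u_j$:
$$-2\sigma-3\varepsilon^2\rho\le\nu_1^s\le\nu_j-\tfrac12\varepsilon\rho\,u_j(i_0)^2.$$
Thus $\|u_j\|_\infty^2\le6\varepsilon+o_{\mathbb P}(1)$, and $\varepsilon$ is arbitrary. ∎
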